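\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lp}{\lesssim_{\mathbb{P}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf HAR Inference under Unrestricted Autocorrelation
When the Local Long-Run Variance Changes over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests on the mean of a series whose errors are a stationary process with an
arbitrary spectral measure, passed through an unknown time-varying filter. The filter is
nondegenerate, smooth in frequency and of bounded variation in time. The errors obey
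moment and anti-concentration bounds that hold under Gaussianity. Under stationarity,
correct size is known to rule out useful power. We show that time variation in the local
long-run variance removes this obstacle. Given a bound on the regularity constants, we
construct a test whose size is controlled in finite samples for every spectral measure.
For a class of short-memory, long-memory and near-unit-root spectra, it detects bounded
shifts of larger order than $s_T/d$, provided that $T^{2/5}d\to\infty$. Here $s_T$ is the
order of the standard deviation of the sample mean and $d$ measures the time variation.
Both conditions are necessary in the minimax sense. Finally, for Gaussian short-memory
errors whose volatility switches irregularly among many regimes, we derive and attain
the local power envelope of tests that also keep their level conditionally on a permanent
shock. The envelope can exceed the power of the $t$-test with known long-run variance.
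\end{abstract}

\noindent{\bf JEL Classification}: C12, C14, C22

\section{Introduction}

Heteroskedasticity and autocorrelation robust (HAR) tests aim to have correct size
whatever the dependence in the data. The usual route is to estimate the long-run variance
(LRV), either consistently [Newey and West (1987), Andrews (1991)] or with fixed smoothing
[Kiefer, Vogelsang and Bunzel (2000), Lazarus, Lewis and Stock (2021)]. To deal with
nonstationarity, Casini (2023) proposed double kernel (DK-HAC) estimators, which smooth
over time as well as over lags. Belotti, Casini, Catania, Grassi and Perron (2021) chose
the two bandwidths jointly and reported better size control. These procedures can still
over-reject when dependence is strong, and nonstationarity is generally regarded as a
further source of error [e.g., Casini (2024)].

Under stationarity, no choice of bandwidth can solve the size problem. LRV estimation is
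ill-posed [P\"otscher (2002)], and the usual tests on the mean have size one for every
critical value once all stationary AR(1) errors are allowed [Preinerstorfer and
P\"otscher (2016)]. The reason is that a sufficiently persistent error component is nearly
constant over the sample and cannot be told apart from a shift in the mean. Tests with
guaranteed size therefore ask the user for a bound on persistence [M\"uller (2014),
M\"uller and Watson (2022), Dou (2024)].

This paper shows that nonstationarity can take the place of that bound. A simple case
conveys the idea. Let $y_t=\mu+e_t$ in the first half of the sample and $y_t=\mu+re_t$ in
the second half, where $r>1$ and $e_t$ is any centered stationary Gaussian process. A
persistent error is rescaled at the break, whereas $\mu$ is not. Let $\bar y_1,\bar y_2$
be the half-sample means. The $t$-statistic
$|\bar y_1+\bar y_2-2\mu|/|\bar y_1-\bar y_2|$ exceeds $c>1$ exactly when
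$(\bar y_2-\mu)/(\bar y_1-\mu)$ lies between $1/k$ and $k=(c+1)/(c-1)$. By stationarity of
$e_t$, this ratio is Cauchy with location $r\cos\varphi$ and scale $r\sin\varphi$, where
$\cos\varphi$ is the correlation of the two means. For $k<r$, maximizing over $\varphi$
bounds the rejection probability by
\[
\frac1\pi\arcsin\frac{k-1/k}{r-1/r}.
\]
Thus, if $r\ge2$, the critical value $17.2$ gives a 5\% test for \emph{every}
autocorrelation function. The critical value for i.i.d.\ data is $12.7$, and for $r=1$ no
finite critical value works for all autocorrelation functions.

In practice one does not know whether, when or how the error process changes, and this
has to be learned from data whose dependence is arbitrary. We solve that problem. The
errors are an arbitrary stationary process passed through an unknown regular filter that
may drift and break (Assumptions \ref{as:filter}--\ref{as:dist}). In this model the level
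of the local LRV cannot be estimated reliably. Its \emph{time profile} can, by smoothing
over lags and over time, with an error that can be bounded from the data. The profile
turns out to be all that is needed.

We obtain three results. First, given the regularity constant $M$ of the assumptions, we
construct a test whose size is at most $\alpha$ in finite samples for every spectral
measure. The null hypothesis includes the stationary case, so the user need not assume
that any nonstationarity is present.

Second, we determine when such a test can have power. Let $d$ measure the time variation
of the local LRV and let $s_T$ be the order of the standard deviation of the sample mean.
Consider alternatives whose spectrum lies in a class that covers short memory, long memory
and near unit roots. Bounded shifts of size at least $\delta_T\to0$ can be detected
uniformly if and only if
\[
T^{2/5}d\to\infty\qquad\text{and}\qquad \delta_T\,d/s_T\to\infty .
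\]
Our test reaches this boundary without knowing $d$ or the spectrum. For fixed $d>0$ and a
bounded parameter space, it gives confidence sets that are valid under all dependence
structures and have diameter of order $T^{-1/2}$ under short memory.

Third, we find the exact price of robustness in one setting. For Gaussian short-memory
errors with many irregular volatility regimes, we derive the local power envelope of tests
whose level also holds conditionally on a permanent shock, and we construct a test that
attains it. With two equally frequent volatility levels in a ratio above $2+\sqrt3$, this
test is more powerful than the infeasible $t$-test that uses the true LRV.

The closest earlier work is P\"otscher and Preinerstorfer (2018, 2019). For a regression
with a known design and a fixed sample size, they gave conditions under which some
critical value controls size over all stationary Gaussian errors. The conditions fail for
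the mean. If the errors were a stationary process times a \emph{known} nonconstant
volatility, dividing by it would give a design covered by their theory. They also showed
that size can be controlled for autoregressions started from an initial value, which is
another instance of helpful nonstationarity. Those results do not deliver a detection
rate, nor do they deal with an unknown filter that may be constant. Ibragimov and M\"uller
(2010) and Zhao and Li (2013) allow for changing variances but need weak dependence. The
use of variance changes as a source of identification goes back at least to Rigobon
(2003), in simultaneous equations. We know of no earlier test on the mean that combines
size control over all stationary Gaussian errors with consistency at the root-$T$ rate
under unknown nonstationarity.

Section \ref{sec:env} describes the model. Section \ref{sec:rates} contains the
finite-sample test and the detection boundary, and Section \ref{sec:eff} the power
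envelope. Section \ref{sec:concl} concludes. Proofs are in the Mathematical Appendix.

\section{The Statistical Environment}\label{sec:env}

We observe
\begin{equation}\label{eq:model}
y_t=\mu+V_t,\qquad V_t=\int_{-\pi}^{\pi}\ee^{i\omega t}A_t(\omega)\,d\xi(\omega),
\qquad t=1,\dots,T,
\end{equation}
and test $H_0:\mu=\mu_0$. Here $e_t\triangleq\int\ee^{i\omega t}d\xi(\omega)$ is the
spectral representation of a real process with
$\E(e_se_t)=\int\ee^{i\omega(s-t)}dF(\omega)$. The transfer functions $A_t$ are nonrandom,
measurable and $2\pi$-periodic, with $A_t(-\omega)=\overline{A_t(\omega)}$. All of these
objects may depend on $T$.

The spectral measure $F$ is \emph{any} nonzero finite symmetric measure on the circle. It
may have poles, atoms or a singular part. Model \eqref{eq:model} is the oscillatory
representation of Priestley (1965). When $F$ is Lebesgue measure, it is the representation
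behind the segmented locally stationary processes of Casini (2023) and Belotti et al.\
(2021). Let
\[
a_t\triangleq A_t(0),\qquad w_t\triangleq\sup_\omega|A_{t+1}(\omega)-A_t(\omega)|,
\]
write $\|X\|=(\E X^2)^{1/2}$, and fix $M\ge4$.

\begin{assumption}\label{as:filter}
For all $t$ and $|\omega|\le\pi$: (i) $a_t>0$ and $1/M\le|A_t(\omega)|\le M$;
(ii) $\sum_{t<T}w_t\le M$; (iii) $|A_t(\omega)-a_t|\le M|\omega|$ and
$\bigl||A_t(\omega)|^2-a_t^2\bigr|\le M\omega^2$.
\end{assumption}

Part (ii) allows smooth change and any number of breaks at unknown dates, as long as the
total variation is bounded. Part (iii) holds for a suitable $M$ if $A_t$ has two bounded
derivatives, because $|A_t|^2$ is even. An example is
$A_t(\omega)=\sigma(t/T)/(1-\rho(t/T)\ee^{-i\omega})$, with $\log\sigma$ and $\rho$ of
bounded variation and $\sup|\rho|<1$. The choice $A_t\equiv1$ gives all stationary
autocovariance structures. The substantive restriction is that the \emph{ratio} of the
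local spectra at two dates is smooth at the origin, although each may be arbitrarily
irregular.

\begin{assumption}\label{as:dist}
Let $V=(V_1,\dots,V_T)'$ and $\Sigma=\E(VV')$. For every $z\in\mathbb R^T$, every
$\varepsilon>0$ and every symmetric matrix $Q$:
(i) $\PP(|z'V|<\varepsilon\|z'V\|)\le M\varepsilon$;
(ii) $\mathrm{Var}(V'QV)\le M\,\mathrm{tr}((Q\Sigma)^2)$.
\end{assumption}

Every Gaussian vector, centered or not, satisfies Assumption \ref{as:dist} with $M=4$. So
does, for a suitable $M$, every linear process with arbitrary square-summable coefficients
and independent standardized innovations whose fourth moments and densities are uniformly
bounded. For part (i), recall that if independent variables have densities bounded by $K$,
then any linear combination with unit coefficient vector has density bounded by $\sqrt2K$
[Rudelson and Vershynin (2015)]. Part (ii) follows from the variance formula for quadratic
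forms.

Let $\mathcal P_T(M)$ be the set of specifications $(A,\xi)$ that satisfy Assumptions
\ref{as:filter}--\ref{as:dist}. The case of main interest is $\E e_t=0$, in which $\mu$ is
the mean of $y_t$. We do not impose it, since only uncentered second moments are used. For
instance, a Gaussian $e_t$ may have a nonzero constant mean, which is then counted as an
atom of $F$ at zero. For Gaussian errors, our size results therefore also hold
conditionally on the value of a permanent shock. This matters only in Section
\ref{sec:eff}.

If $F$ has a continuous density $f$, the local LRV at date $t$ is $2\pi f(0)a_t^2$. We call
$(a_t^2)$ the profile of the local LRV for any $F$. Identify a vector $z\in\mathbb R^n$ with
the step function equal to $z_j$ on $((j-1)/n,j/n]$, let $\bar z$ be its average, and
define
\[
\Delta(z)\triangleq\Bigl(\int_0^1\Bigl(\int_0^r(z(u)-\bar z)\,du\Bigr)^2dr\Bigr)^{1/2},
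\qquad d\triangleq\Delta(a_1^2,\dots,a_T^2).
\]
$\Delta$ is a seminorm bounded by the $L^1$ norm. Up to scale, $d$ is the distance from the
diagonal of the variance profile used by Cavaliere and Taylor (2007). It vanishes only if
$a_t$ is constant.

When $d=0$ the classical obstacle is present. Let $V$ be centered Gaussian and let
$\zeta\sim\mathcal N(0,1)$ be independent of $V$. Then $V_t+\tau\zeta$ has the form
\eqref{eq:model}, with an atom of mass $\tau^2/a_1^2$ at zero added to $F$. Hence any test
of level $\alpha$ over $\mathcal P_T(M)$ has average power at most $\alpha$ when
$\mu-\mu_0\sim\mathcal N(0,\tau^2)$, for every $\tau$.

\section{Size Control and the Detection Boundary}\label{sec:rates}

\subsection{Implementation}

The test compares a self-normalized mean with a critical value that is inversely
proportional to an estimated lower bound for $d$. The self-normalizer is
\[
R\triangleq\max_{k\le T}\Bigl|T^{-1}\sum_{t\le k}(y_t-\bar y)\Bigr|,
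\]
which is within a factor of two of the adjusted range used by Hong et al.\ (2024), up to
normalization.

For $T\ge6$, let $m=\lceil T^{1/5}\rceil$, $n=\lfloor T/(3m)\rfloor$ and $t_j=3m(j-1)+1$.
With $D(z)=m^{-1}(1+z+\dots+z^{m-1})$, define two filters by
\[
\sum_lh_lz^l=(1-z^m)D(z)^2,\qquad \sum_l\wt h_lz^l=(1-z^m)^2D(z),
\]
and set
\[
W_j=\sum_lh_l\,y_{t_j+l},\qquad \wt W_j=\sum_l\wt h_l\,y_{t_j+l},\qquad j=1,\dots,n.
\]
These statistics do not depend on $\mu$. A local time average of the $W_j^2$ is, up to a
known factor, a double kernel estimate of the local LRV with lag bandwidth of order $1/m$.
For general $F$ it estimates $a_t^2$ times a constant that may be unrelated to
$\mathrm{Var}(\bar y)$. That constant is the same at all dates, so it cancels in ratios.

Let $\wh g_k=n^{-1}\sum_{j=1}^{n-|k|}W_jW_{j+|k|}$, $\wh v=\wh g_0$ and
$\wh\gamma=T^{-1}\sum_t(y_t-\mu_0)^2$. The error in the estimated profile is measured by
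\begin{equation}\label{eq:Lambda}
\wh\Lambda=\wh\Lambda(\mu_0)\triangleq
\Bigl(\frac1n\sum_{|k|<n}\wh g_k^{\,2}\Bigr)^{1/2}
+\frac1{m^2n}\sum_{j=1}^n\wt W_j^2+\frac{\wh\gamma}n .
\end{equation}
The three terms account for sampling variability, for the bias from smoothing over lags,
and for changes of the filter within a block. The first uses all sample autocovariances
without downweighting, as in Lobato and Velasco (2004). For a constant $c>0$, put
\[
\wh d\triangleq\frac{\bigl(\Delta(W_1^2,\dots,W_n^2)-c\wh\Lambda\bigr)_+}{\wh v},
\]
with $\wh d=0$ if $\wh v=0$. We reject $H_0$ if
\begin{equation}\label{eq:test}
\wh d\;|\bar y-\mu_0|>c\,R .
\end{equation}
The test is invariant to rescaling $y-\mu_0$. It does not reject when the data show no
significant time variation.

\subsection{Theoretical Results}

\begin{thm}\label{th:size}
For every $\alpha\in(0,1)$ and $M\ge4$ there is a finite $c(\alpha,M)$ with the following
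property. For all $c\ge c(\alpha,M)$, all $T\ge6$ and all specifications in
$\mathcal P_T(M)$, the test \eqref{eq:test} rejects a true $H_0$ with probability at most
$\alpha$.
\end{thm}

There is no condition on $F$ or on $d$. To describe power we do need a class of spectra.
For $L\ge1$, let $\mathcal F_T(L)$ consist of the measures $F$ of total mass one (a choice
of units) that have a positive even density $f$ with
\begin{equation}\label{eq:F}
\frac1L\Bigl(\frac{\omega}{\omega'}\Bigr)^2\le\frac{f(\omega')}{f(\omega)}\le L
\quad(0<\omega\le\omega'\le\pi),\qquad
\int_0^{1/T}f(\omega)\,d\omega\le Ls_T^2,
\end{equation}
where $s_T^2\triangleq f(1/T)/T$. In this class $\|\bar y-\mu\|$ is of exact order $s_T$,
as shown in the proof of Theorem \ref{th:power}. For a suitable $L$ the class contains:
\begin{itemize}
\item densities bounded away from zero and infinity, with $s_T\asymp T^{-1/2}$;
\item long memory, $f(\omega)\asymp|\omega|^{-2\vartheta}$ for $0<\vartheta<1/2$, with
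$s_T\asymp T^{\vartheta-1/2}$;
\item AR(1) processes with root $\rho\in[0,1-1/T]$, with $s_T\asymp(T(1-\rho))^{-1/2}$.
\end{itemize}

\begin{thm}\label{th:power}
For $\varepsilon\in(0,1)$, $L\ge1$ and $M\ge4$ there is a finite $C=C(\varepsilon,L,M)$
such that the following holds with $K=C(1+c)$. Consider any specification in
$\mathcal P_T(M)$ with $F\in\mathcal F_T(L)$ and $d\ge KT^{-2/5}$. With probability at
least $1-\varepsilon$, the test \eqref{eq:test} rejects simultaneously all $\mu_0$ with
\[
Ks_T/d\le|\mu_0-\mu|\le L .
\]
\end{thm}

Suppose that $\mu$ is known to lie in an interval of length at most $L$, and invert the
test over that interval with $c=c(\alpha,M)$. The resulting set has coverage at least
$1-\alpha$ over all of $\mathcal P_T(M)$. If $F\in\mathcal F_T(L)$ and $d$ is bounded away
from zero, its diameter is $O_{\PP}(s_T)$. This is the order of the interval based on the
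true $\mathrm{Var}(\bar y)$. If $M$ is unknown, one can let $c=c_T\to\infty$ arbitrarily
slowly. The test is then valid for each $M$ once $T$ is large, and $K$ grows like $c_T$.

The next theorem shows that no test can improve on either condition in Theorem
\ref{th:power}, even if it is designed for the spectrum of the alternative.

\begin{thm}\label{th:boundary}
There is an absolute constant $d_0>0$ for which the following holds. Fix
$\alpha\in(0,1)$, $L\ge1$ and $M\ge4$. Let $F_T\in\mathcal F_T(L)$, $0\le d_T\le d_0$ and
$0<\delta_T\to0$. Consider the alternatives in $\mathcal P_T(M)$ with
\[
F=F_T,\qquad d\ge d_T,\qquad \delta_T\le|\mu-\mu_0|\le1 .
\]
Tests of level $\alpha$ over $\mathcal P_T(M)$ whose power tends to one uniformly over
these alternatives exist if and only if
\begin{equation}\label{eq:boundary}
T^{2/5}d_T\to\infty\qquad\text{and}\qquad\delta_Td_T/s_T\to\infty .
\end{equation}
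Under \eqref{eq:boundary}, the test \eqref{eq:test} with $c=c(\alpha,M)$ is such a test.
Condition \eqref{eq:boundary} remains necessary if level and power are required only for
centered Gaussian errors.
\end{thm}

Nonstationarity thus acts like an instrument of strength $d$. Precision is proportional to
$d$ until $d$ falls to $T^{-2/5}$, the classical rate for estimating a twice
differentiable spectrum at a point. Below that level, a time-varying gain at frequency
zero cannot be distinguished from a constant one.

Some upper limit on $|\mu-\mu_0|$ is unavoidable for tests that are invariant to
multiplying $y-\mu_0$ by a nonzero scalar. If $A_t\equiv a_t$ satisfies Assumption
\ref{as:filter}, then $y_t-\mu_0=\zeta a_t$ belongs to the null. An invariant test of level
$\alpha$ therefore rejects at the data point $y-\mu_0=(a_t)$ with probability at most
$\alpha$. For fixed $T$ and $|\mu-\mu_0|\to\infty$, the vector $(y-\mu_0)/(\mu-\mu_0)$ is
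such a point with probability tending to one.

\section{Efficient Tests with Many Volatility Regimes}\label{sec:eff}

We now consider the one-sided alternative $\mu>\mu_0$ and look for exact constants. The
test below standardizes the data by the estimated local LRV. Under $H_0$ the result is
approximately stationary. Under the alternative it has a mean proportional to $1/a_t$,
which we detect by comparing the data with their own time shifts.

\subsection{Implementation}

Let $B=\lceil T^{1/10}\rceil$, $N=\lfloor n/B\rfloor$ and $\ell=3mN$. Block $b$ consists of
the dates $(b-1)\ell<t\le b\ell$ and contains the indices $(b-1)N<j\le bN$. For
$b=1,\dots,B$, define
\[
\wh\sigma_b^2=\frac1{N\wh v}\sum_{j\in\text{block }b}W_j^2,\qquad
\wh x_b=\frac1{\wh\sigma_b},\qquad
\wh q_b=\wh x_b-\frac1B\sum_{b'=1}^B\wh x_{b'} .
\]
Thus $\wh\sigma_b^2$ is a double kernel estimate of the normalized profile, with time
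bandwidth $1/B$. Let $Y_{b,l}=T^{-1}\sum_{s=1}^l(y_{(b-1)\ell+s}-\mu_0)$ and
$Y_b=Y_{b,\ell}$. Choose integers $S=S_T\to\infty$ with $S/B\to0$, and put
\[
\wh D_k=\sum_{S<b\le B-S}\wh q_b\,\wh x_{b+k}\,Y_{b+k}\quad(|k|<S),\qquad
\Omega=\max_{b\le B,\,l\le\ell}|Y_{b,l}|+\frac{B\,\wh\gamma^{1/2}}T .
\]
The \emph{shift test} rejects if both of the following conditions hold:
\begin{itemize}
\item[(a)] $\wh v>0$, all $\wh\sigma_b>0$, and $\wh\Lambda\le T^{-1/3}\wh v$;
\item[(b)] every set of $S$ consecutive integers that contains $0$ has at most $\alpha S$
elements $k$ with $\wh D_k\ge\wh D_0-B^{1/4}\Omega$.
\end{itemize}
Condition (a) checks that the profile is estimated accurately. Condition (b) is a variant
of the shift test of Harris (2020), and we use his counting argument. Examining each window
separately avoids the factor of two in his bound. The test does not involve $M$.

\subsection{Theoretical Results}

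Let $M_T\ge4$ be any sequence with $M_T=T^{o(1)}$. Write $x_t=1/a_t$ and $u_t=x_t-\bar x$.
The next assumption is used only for power.

\begin{assumption}\label{as:eff}
(i) $V_t=a_te_t$, where $e_t$ is a fixed centered stationary Gaussian process with a
positive continuous spectral density $f$ and LRV $J_e=2\pi f(0)$. For a fixed $L\le M_T$,
we have $1/L\le a_t\le L$, $\sum_t|a_{t+1}-a_t|\le M_T$ and
$T^{-1}\sum_tu_t^2\to\mathcal V>0$.
(ii) $\psi_T\triangleq\sup_\omega|T^{-1}\sum_tu_t\ee^{i\omega t}|$ satisfies
$\psi_T^2=o(S/B)$.
\end{assumption}

Part (ii) says that no single cycle accounts for a sizable share of the variation in
$1/a_t$. For example, take $r_T=\lceil(\log T)^2\rceil$ regimes of equal length, with
levels drawn independently from a nondegenerate law on $[1/L,L]$ and then held fixed.
Hoeffding's inequality on a grid of frequencies gives $\psi_T^2=O_{\PP}(r_T^{-1}\log r_T)$,
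so $S=\lceil B/\log T\rceil$ is a suitable choice.

\begin{thm}\label{th:eff}
Let $\alpha\in(0,1)$ and $\nu>0$.

(i) The null rejection probability of the shift test is at most $\alpha+o(1)$, uniformly
over all specifications in $\mathcal P_T(M_T)$ for which $e_t$ is strictly stationary.

(ii) Under Assumption \ref{as:eff}, its power at $\mu=\mu_0+\nu/\sqrt T$ converges to
\begin{equation}\label{eq:env}
\Phi\bigl(\nu\sqrt{\mathcal V/J_e}-\Phi^{-1}(1-\alpha)\bigr).
\end{equation}

(iii) Under Assumption \ref{as:eff}-(i), the limit superior of the power at
$\mu_0+\nu/\sqrt T$ of any sequence of tests with property (i) is at most \eqref{eq:env}.
\end{thm}

The bound in part (iii) uses the members of the null in which $e_t$ has a nonzero constant
mean. It is in this sense that the level is required conditionally on a permanent shock.

With known covariance, generalized least squares has information $\overline{x^2}/J_e$ per
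observation. By Theorem \ref{th:eff}, robustness to all autocorrelation costs exactly
$\bar x^2/J_e$, and not knowing the profile costs nothing further. The $t$-test based on
$\bar y$ and the true LRV has information $1/(J_e\overline{a^2})$. The efficiency of the
shift test relative to it is therefore the limit of $\mathcal V\,\overline{a^2}$. For two
equally frequent levels in ratio $r$ this equals $(r+1/r)(r+1/r-2)/8$, which exceeds one
when $r>2+\sqrt3$.

\section{Conclusions}\label{sec:concl}

For errors obtained by passing a stationary process through a regular time-varying filter,
size control for tests on the mean does not require a bound on persistence. Power comes
from time variation in the local LRV. We found the exact orders of nonstationarity and of
the shift at which detection becomes possible, and the exact local power in a many-regime
setting. Smoothing over time has a new role here, since the useful object is the shape of
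the local LRV and not its integral.

The results rest on persistent shocks passing through the same filter as the other shocks.
If an independent stationary component with unrestricted spectrum could be added to $V_t$,
the obstacle described in Section \ref{sec:env} would return. We have not optimized
$c(\alpha,M)$ or the tuning of the shift test, and we make no claim about power at the
sample sizes common in applications. Calibrating the tests and extending them to regressions
with nuisance coefficients remain open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Andrews, D.W.K., 1991. Heteroskedasticity and autocorrelation consistent covariance
matrix estimation. Econometrica 59, 817--858.
\item Belotti, F., Casini, A., Catania, L., Grassi, S., Perron, P., 2021. Simultaneous
bandwidths determination for DK-HAC estimators and long-run variance estimation in
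nonparametric settings. arXiv:2103.00060.
\item Casini, A., 2023. Theory of evolutionary spectra for heteroskedasticity and
autocorrelation robust inference in possibly misspecified and nonstationary models. Journal
of Econometrics 235, 372--392.
\item Casini, A., 2024. The fixed-$b$ limiting distribution and the ERP of HAR tests under
nonstationarity. Journal of Econometrics 238.
\item Cavaliere, G., Taylor, A.M.R., 2007. Testing for unit roots in time series models
with non-stationary volatility. Journal of Econometrics 140, 919--947.
\item Dou, L., 2024. Optimal HAR inference. Quantitative Economics 15, 1107--1149.
\item Harris, K.D., 2020. A shift test for independence in generic time series.
arXiv:2012.06862.
\item Hong, Y., Linton, O., McCabe, B., Sun, J., Wang, S., 2024. Kolmogorov--Smirnov type
testing for structural breaks: a new adjusted-range based self-normalization approach.
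Journal of Econometrics 238.
\item Ibragimov, R., M\"uller, U.K., 2010. $t$-statistic based correlation and
heterogeneity robust inference. Journal of Business and Economic Statistics 28, 453--468.
\item Kiefer, N.M., Vogelsang, T.J., Bunzel, H., 2000. Simple robust testing of regression
hypotheses. Econometrica 68, 695--714.
\item Lazarus, E., Lewis, D.J., Stock, J.H., 2021. The size-power tradeoff in HAR
inference. Econometrica 89, 2497--2516.
\item Lobato, I.N., Velasco, C., 2004. A simple test of normality for time series.
Econometric Theory 20, 671--689.
\item M\"uller, U.K., 2014. HAC corrections for strongly autocorrelated time series.
Journal of Business and Economic Statistics 32, 311--322.
\item M\"uller, U.K., Watson, M.W., 2022. Spatial correlation robust inference.
Econometrica 90, 2901--2935.
\item P\"otscher, B.M., 2002. Lower risk bounds and properties of confidence sets for
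ill-posed estimation problems with applications to spectral density and persistence
estimation, unit roots, and estimation of long memory parameters. Econometrica 70,
1035--1065.
\item P\"otscher, B.M., Preinerstorfer, D., 2018. Controlling the size of autocorrelation
robust tests. Journal of Econometrics 207, 406--431.
\item P\"otscher, B.M., Preinerstorfer, D., 2019. Further results on size and power of
heteroskedasticity and autocorrelation robust tests, with an application to trend testing.
Electronic Journal of Statistics 13, 3893--3942.
\item Preinerstorfer, D., P\"otscher, B.M., 2016. On size and power of heteroskedasticity
and autocorrelation robust tests. Econometric Theory 32, 261--358.
\item Priestley, M.B., 1965. Evolutionary spectra and non-stationary processes. Journal of
the Royal Statistical Society B 27, 204--237.
\item Rigobon, R., 2003. Identification through heteroskedasticity. Review of Economics and
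Statistics 85, 777--792.
\item Rudelson, M., Vershynin, R., 2015. Small ball probabilities for linear images of
high-dimensional distributions. International Mathematics Research Notices 2015,
9594--9617.
\item Zhao, Z., Li, X., 2013. Inference for modulated stationary processes. Bernoulli 19,
205--227.
\end{list}}

\appendix
\section{Mathematical Appendix}

We write $X\lesssim Y$ if $X\le M^kY$ for an absolute constant $k$, and $X\asymp Y$ if this
holds in both directions. For nonnegative random variables, $X\lp Y$ means that
$\PP(X>(M/\varepsilon)^kY)\le\varepsilon$ for all $\varepsilon\in(0,1)$. This relation is
transitive and is preserved by sums and products of a fixed number of terms. Markov's
inequality gives $X\lp\E X$. The Hilbert--Schmidt and operator norms are $\|\cdot\|_{\HS}$
and $\|\cdot\|_{\op}$.

Let $\gamma$ be the total mass of $F$. If $X=\int\phi\,d\xi$, we call $\phi$ the transfer
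function of $X$; then $\|X\|^2=\int|\phi|^2dF$. Sums of $\ee^{i\omega t}$ over intervals are
bounded by $\pi/|\omega|$. Summation by parts and Assumption \ref{as:filter} therefore give,
for every interval $I$ of dates,
\begin{equation}\label{eq:abel}
\Bigl|\sum_{t\in I}A_t(\omega)\ee^{i\omega t}\Bigr|\lesssim\min(|I|,1/|\omega|).
\end{equation}

\subsection{Preliminary Lemmas}

\begin{lem}\label{le:small}
If $X=V'QV$ with $Q$ positive semidefinite, then
$\PP(X<\varepsilon\E X)\le3M\varepsilon^{1/4}$. In particular, $\E X\lp X$.
\end{lem}

\begin{proof}
We may assume $\E X=1$. Let $\zeta$ be a standard Gaussian vector independent of $V$, and
let $Y=\zeta'Q^{1/2}V$. Given $V$, we have $Y\sim\mathcal N(0,X)$, so
$\PP(|Y|<\varepsilon^{1/2})\ge\PP(X<\varepsilon)/2$.

Given $\zeta$, $Y$ is a linear form in $V$ with second moment
$q=\zeta'Q^{1/2}\Sigma Q^{1/2}\zeta$. Since $q$ is a nonnegative Gaussian quadratic form
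with mean one, $\E\ee^{-\lambda q}\le(1+2\lambda)^{-1/2}$. Taking $\lambda=1/(2s)$ gives
$\PP(q<s)\le(\ee s)^{1/2}$. By Assumption \ref{as:dist}-(i),
$\PP(|Y|<\varepsilon^{1/2})\le(\ee s)^{1/2}+M(\varepsilon/s)^{1/2}$. Now take
$s=\varepsilon^{1/2}$.
\end{proof}

The next lemma is the main step. It bounds the variability of the sample mean by that of
observable contrasts, one frequency at a time, and hence for every $F$.

\begin{lem}\label{le:key}
Let $Z_k=T^{-1}\sum_{t\le k}(V_t-\bar V)$. Then
$d\,\|\bar V\|\lesssim\max_k\|Z_k\|+\gamma^{1/2}/T$.
\end{lem}

\begin{proof}
Let $x_t=1/a_t$, $p_k=T^{-1}\sum_{t\le k}(x_t-\bar x)$ and $p=\max_k|p_k|$. Summation by
parts gives
\[
T^{-1}\sum_t(x_t-\bar x)^2=\sum_{k<T}p_k(x_k-x_{k+1})\lesssim p .
\]
Expand $a_t^2=x_t^{-2}$ around $\bar x$ with a second-order remainder. Since
$\Delta(x)\le p$, we obtain
\begin{equation}\label{eq:dp}
d\lesssim\Delta(x)+T^{-1}\sum_t(x_t-\bar x)^2\lesssim p .
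\end{equation}
We may thus assume $p>0$. Choose $k^*$ with $|p_{k^*}|=p$. If $k^*\le T/2$, let
$I=(0,k^*]$ and $I'=(k^*,2k^*]$. Otherwise let $I=(2k^*-T,k^*]$ and $I'=(k^*,T]$. The two
intervals have equal length, and $T^{-1}(\sum_Ix_t-\sum_{I'}x_t)$ equals
$2p_{k^*}-p_{2k^*}$ or $2p_{k^*}-p_{2k^*-T}$, respectively. Hence
\begin{equation}\label{eq:gap}
T^{-1}\Bigl|\sum_Ix_t-\sum_{I'}x_t\Bigr|\ge p .
\end{equation}

Fix $\omega$ and let $z_t=A_t(\omega)\ee^{i\omega t}$. The transfer functions of $\bar V$
and $Z_k$ are $\bar z$ and $z^{(k)}=T^{-1}\sum_{t\le k}(z_t-\bar z)$, with
$z^{(0)}=z^{(T)}=0$. For $0<k<T$, let $w_k^*=w_k+1$ if $k$ is an endpoint of $I$ or $I'$,
and $w_k^*=w_k$ otherwise. These weights do not depend on $\omega$ and sum to at most
$M+3$. Summation by parts gives
\[
\Bigl|\frac1T\sum_I\ee^{i\omega t}-\frac{\bar z}T\sum_I\frac1{A_t(\omega)}\Bigr|
=\Bigl|\frac1T\sum_I\frac{z_t-\bar z}{A_t(\omega)}\Bigr|\lesssim\sum_kw_k^*|z^{(k)}| .
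\]
Also, $|1/A_t(\omega)-x_t|\lesssim|\omega|$, and $|\omega||\bar z|\lesssim1/T$ by
\eqref{eq:abel}. Therefore
\[
\Bigl|\frac1T\sum_I\ee^{i\omega t}-\frac{\bar z}T\sum_Ix_t\Bigr|
\lesssim\sum_kw_k^*|z^{(k)}|+\frac1T ,
\]
and the same holds for $I'$. Because $I$ and $I'$ have equal length,
$|\sum_I\ee^{i\omega t}|=|\sum_{I'}\ee^{i\omega t}|$. Comparing moduli and using $x_t>0$
and \eqref{eq:gap}, we get
\[
p\,|\bar z|\lesssim\sum_kw_k^*|z^{(k)}|+1/T .
\]
Take $L^2(F)$ norms, apply Minkowski's inequality and use \eqref{eq:dp}.
\end{proof}

We turn to the profile. Let $H(\omega)=\sum_lh_l\ee^{i\omega l}$ and
$\wt H(\omega)=\sum_l\wt h_l\ee^{i\omega l}$. Then $\wt H=m(1-\ee^{i\omega})H$, so
\begin{equation}\label{eq:HH}
\omega^2|H(\omega)|^2\lesssim m^{-2}|\wt H(\omega)|^2 .
\end{equation}
Let $U_j=\int\ee^{i\omega t_j}H\,d\xi$. The moments $g_k=\E(U_jU_{j+k})$ do not depend on
$j$. Put $G=(g_{j-k})_{j,k\le n}$ and
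\[
v=\int|H|^2dF,\qquad\wt v=\int|\wt H|^2dF,\qquad\eta=\frac{\|G\|_{\HS}}n,\qquad
\beta=\frac{\wt v}{m^2}+\frac\gamma n,\qquad\Lambda=\eta+\beta .
\]
Let $W^2=(W_1^2,\dots,W_n^2)$ and $\sigma^2=n^{-1}\sum_ja_{t_j}^2$.

\begin{lem}\label{le:profile}
(i) For nonrandom $\lambda_j\in[-1,1]$,
$\|n^{-1}\sum_j\lambda_j(W_j^2-va_{t_j}^2)\|\lesssim\Lambda$.

(ii) $|\Delta(W^2)-vd|+|\wh v-v\sigma^2|\lp\Lambda$.

(iii) $\Lambda\lp\wh\Lambda(\mu)$ and $\wh\Lambda(\mu)\lp\Lambda$.
\end{lem}

\begin{proof}
(i) Let $W_j^\circ=\int\ee^{i\omega t_j}A_{t_j}H\,d\xi$ and let $\tau_j$ be the sum of $w_t$
over $t_j\le t\le t_j+3m-2$, so that $\sum_j\tau_j\le M$. Both filters have $\ell^1$ norm at
most $4$. Hence $\|W_j-W_j^\circ\|\le4\tau_j\gamma^{1/2}$ and
$\|W_j^\circ\|\lesssim\gamma^{1/2}$, which gives
\begin{equation}\label{eq:freeze}
\frac1n\sum_j\Bigl|\E W_j^2-\int|A_{t_j}|^2|H|^2dF\Bigr|\lesssim\frac\gamma n .
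\end{equation}
The same bound holds for $\wt W_j$ and $\wt H$. Let $\rho_j=W_j-a_{t_j}U_j$. These bounds,
Assumption \ref{as:filter}-(iii) and \eqref{eq:HH} yield
\begin{equation}\label{eq:bias}
\frac1n\sum_j|\E W_j^2-va_{t_j}^2|\lesssim\beta,\qquad
\frac1n\sum_j\|\rho_j\|^2\lesssim\beta .
\end{equation}
Let $\Gamma=\E(WW')$ and $\mathsf A=\mathrm{diag}(a_{t_j})$. In the positive semidefinite
order, $\Gamma\le2\mathsf AG\mathsf A+2\E(\rho\rho')$. On positive semidefinite matrices
the Hilbert--Schmidt norm is monotone and is bounded by the trace. Thus
\begin{equation}\label{eq:Gamma}
\|\Gamma\|_{\HS}/n\lesssim\Lambda .
\end{equation}
By Assumption \ref{as:dist}-(ii),
$\mathrm{Var}(n^{-1}\sum_j\lambda_jW_j^2)\le M\|\Gamma\|_{\HS}^2/n^2$. Together with
\eqref{eq:bias}, this proves (i).

(ii) The bound for $\wh v$ is (i) with $\lambda_j=1$. For each $r$, the inner integral in
the definition of $\Delta(z)$ has the form $n^{-1}\sum_j\lambda_jz_j$ with
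$|\lambda_j|\le1$. So (i) implies $\|\Delta((W_j^2-va_{t_j}^2)_j)\|\lesssim\Lambda$. At any
point of $(0,1]$, the step functions of $(a_{t_j}^2)_{j\le n}$ and $(a_t^2)_{t\le T}$ use
dates at most $6m$ apart. By Assumption \ref{as:filter}-(ii), their $L^1$ distance is
$\lesssim m/T\le1/n$. Since $v/n\lesssim\gamma/n\le\Lambda$, the claim follows.

(iii) Write $\wh\Lambda(\mu)=\wh\eta+\wh\beta$, where $\wh\eta$ is the first term in
\eqref{eq:Lambda}. The term $\wh\beta$ is a positive semidefinite quadratic form in $V$. We
have $\E\wh\gamma\asymp\gamma$, and \eqref{eq:freeze} for $\wt W_j$ then gives
$\E\wh\beta\asymp\beta$. By Lemma \ref{le:small}, $\beta\lp\wh\beta\lp\beta$.

Each $\wh g_k$ is a quadratic form in $W$ whose symmetric matrix has operator norm at most
$1/n$. Hence $\mathrm{Var}(\wh g_k)\le M\|\Gamma\|_{\HS}^2/n^2$. Also,
$(\E\wh g_k)^2\le n^{-1}\sum_j\Gamma_{j,j+|k|}^2$. It follows that
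$\E\wh\eta^2\le(1+2M)\|\Gamma\|_{\HS}^2/n^2$, so $\wh\eta\lp\Lambda$ by \eqref{eq:Gamma}.

It remains to show $\eta\lp\wh\eta+\beta$. The positive semidefinite matrix
$G_2=(g_{j-k})_{j,k\le2n}$ satisfies $G_2\le2\,\mathrm{diag}(G,G)$. Therefore
$n\sum_{|k|<n}g_k^2\le\|G_2\|_{\HS}^2\le8n^2\eta^2$. By the Cauchy--Schwarz inequality,
\[
X\triangleq\frac{W'GW}{n^2}=\frac1n\sum_{|k|<n}g_k\wh g_k\le\sqrt8\,\eta\,\wh\eta .
\]
On the other hand, $\mathsf AU=W-\rho$ and $\|G\|_{\op}\le n\eta$, so \eqref{eq:bias} gives
\[
\frac{\eta^2}{M^2}\le\frac1{n^2}\sum_{j,k}a_{t_j}a_{t_k}g_{j-k}^2
=\frac{\E(U'\mathsf AG\mathsf AU)}{n^2}
\le2\E X+\frac{2\E(\rho'G\rho)}{n^2}\lesssim\E X+\eta\beta .
\]
Lemma \ref{le:small} applies to $X$ and yields $\eta^2\lp\eta(\wh\eta+\beta)$. If $\eta>0$,
divide by $\eta$. If $\eta=0$, there is nothing to prove.
\end{proof}

\subsection{Proofs of the Results of Section \ref{sec:rates}}

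\subsubsection{Proof of Theorem \ref{th:size}}

Let $\mu_0=\mu$. Then $\bar y-\mu_0=\bar V$ and $R=\max_k|Z_k|$. Applying Assumption
\ref{as:dist}-(i) at the index that maximizes $\|Z_k\|$ gives $\max_k\|Z_k\|\lp R$. Lemma
\ref{le:small} gives $\gamma\lp\wh\gamma$. Since $V_t-\bar V=T(Z_t-Z_{t-1})$, we have
$\wh\gamma^{1/2}\le|\bar V|+2TR$. By Lemma \ref{le:key}, $d|\bar V|\lp R+|\bar V|/T$. So
there is a $C_1=C_1(\alpha,M)$ such that, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:s1}
(d-C_1/T)_+\,|\bar V|\le C_1R .
\end{equation}

By Lemma \ref{le:profile}, $\Delta(W^2)\lp vd+\wh\Lambda$ and $v\lp\wh v+\wh\Lambda$. Also,
$d\le M^2$. So there is a $C_2=C_2(\alpha,M)$ such that, with probability at least
$1-\alpha/2$,
\begin{equation}\label{eq:s2}
\Delta(W^2)\le C_2(\wh vd+\wh\Lambda).
\end{equation}
Let $c\ge c(\alpha,M)\triangleq C_2(1+C_1)$. The term $k=0$ in \eqref{eq:Lambda} shows that
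$\wh\Lambda\ge\wh v/\sqrt n\ge\wh v/T$. Thus \eqref{eq:s2} implies
$\wh d\le C_2(d-C_1/T)_+$. When \eqref{eq:s1} also holds,
$\wh d\,|\bar V|\le C_1C_2R\le cR$, and the test does not reject. \hfill$\square$

\subsubsection{Proof of Theorem \ref{th:power}}

In this proof and the next, implied constants may also depend on $L$. We may assume
$Ks_T\le Ld$, since otherwise there is no $\mu_0$ to reject. In particular, $s_T\le LM^2/K$.

\emph{Step 1: the profile.} By \eqref{eq:F}, $f(\omega)\le Lf(1/m)(1+(m\omega)^{-2})$ for
all $\omega$, and $f\ge f(1/m)/L$ on $(0,1/m]$. The filters satisfy
$|H|+|\wt H|\lesssim\min(m|\omega|,1/(m|\omega|))$, and $|H|\gtrsim1$ on $[1/(2m),1/m]$.
Hence
\[
(|H|^2+|\wt H|^2)f\lesssim\frac{f(1/m)}{1+m^2\omega^2},\qquad
v\asymp\frac{f(1/m)}m,\qquad\wt v\lesssim v .
\]
The spectral density of $(U_j)$ is $(3m)^{-1}$ times a sum of values of $|H|^2f$ at $3m$
points spaced $2\pi/(3m)$ apart. It is therefore $\lesssim v$. It follows that
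$\|G\|_{\op}\lesssim v$ and $\eta\lesssim v/\sqrt n$. Thus
\begin{equation}\label{eq:p1}
\eta+\wt v/m^2\lesssim T^{-2/5}v .
\end{equation}

Next we bound $\gamma/n=1/n$. For $\theta\ge1/T$, \eqref{eq:F} gives
$F(|\omega|\le\theta)\le4L\theta Ts_T^2$. Take $\theta=1/(8LTs_T^2)$, which is at least
$1/T$ for large $K$. Then
\[
\frac12\le F(|\omega|>\theta)\lesssim f(1/m)\Bigl(1+\frac1{m^2\theta}\Bigr)
\lesssim v\Bigl(m+\frac{Ts_T^2}m\Bigr).
\]
Dividing by $n$ gives $1/n\lesssim v(T^{-3/5}+s_T^2)$. With \eqref{eq:p1},
\[
\Lambda\lesssim v(T^{-2/5}+s_T^2)\lesssim vd/K .
\]
For $|\mu_0-\mu|\le L$ we have $\wh\Lambda(\mu_0)\le2\wh\Lambda(\mu)+2L^2/n$. Lemma
\ref{le:profile} now yields
\[
|\Delta(W^2)-vd|+\sup_{|\mu_0-\mu|\le L}\wh\Lambda(\mu_0)\lp vd/K,\qquad\wh v\lp v .
\]
Hence there is a $C_3=C_3(\varepsilon,L,M)$ such that, if $K/(1+c)$ is large enough, then
with probability at least $1-\varepsilon/2$ we have $\wh d\ge d/C_3$ for all these $\mu_0$.

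\emph{Step 2: partial sums.} By \eqref{eq:abel} and \eqref{eq:F}, every interval $I$
satisfies
\[
\Bigl\|\sum_IV_t\Bigr\|^2\lesssim|I|^2s_T^2+f(1/T)\int\min(|I|^2,\omega^{-2})\,d\omega
\lesssim|I|\,Ts_T^2 .
\]
In particular, $\|\bar V\|\lesssim s_T$. The reverse bound also holds: on
$|\omega|\le1/(4M^2T)$, the transfer function of $\bar V$ has modulus at least $1/(2M)$ and
$f\ge f(1/T)/L$.

Assumption \ref{as:dist}-(ii) gives $\E X^4\le(M+1)\|X\|^4$ for linear forms $X$ in $V$.
Each interval $(0,k]$ is a disjoint union of dyadic intervals with at most one of each
length $2^j$, and $(0,T]$ contains at most $T2^{-j}$ dyadic intervals of that length.
Therefore
\[
\Bigl(\E\max_k\Bigl|\sum_{t\le k}V_t\Bigr|^4\Bigr)^{1/4}
\lesssim\sum_{j:\,2^j\le T}(T2^{-j})^{1/4}(2^jTs_T^2)^{1/2}\lesssim Ts_T .
\]
So $|\bar V|+R\le C_4s_T$ with probability at least $1-\varepsilon/2$, where
$C_4=C_4(\varepsilon,L,M)$.

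On the intersection of the two events, every $\mu_0$ in the stated range satisfies
\[
\wh d\,|\bar y-\mu_0|\ge(K-C_4M^2)\,s_T/C_3>cC_4s_T\ge cR,
\]
provided that $K/(1+c)$ is large enough. \hfill$\square$

\subsubsection{Proof of Theorem \ref{th:boundary}}

Sufficiency follows from Theorems \ref{th:size} and \ref{th:power}. For necessity, suppose
that \eqref{eq:boundary} fails. Pass to a subsequence on which $\delta_Td_T/s_T$ or
$T^{2/5}d_T$ is bounded.

\emph{The alternative.} Let $T_1=\lfloor T/2\rfloor$. For $\kappa\in[0,1/2]$, put
\[
\chi_t=\kappa\,(1-|t-T_1|/T_1)_+,\qquad a_t=1/(1-\chi_t),\qquad V_t=a_te_t ,
\]
where $e_t$ is centered Gaussian with spectral measure $F_T$, density $f$ and covariance
matrix $\Sigma_e$. This specification belongs to $\mathcal P_T(4)$. The step function of
$(a_t^2)$ is uniformly within $O(\kappa/T)$ of $\phi_\kappa(u)=(1-\kappa(1-|2u-1|))^{-2}$.
The ratio $\Delta(\phi_\kappa)/\kappa$ extends to a positive continuous function on
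$[0,1/2]$. Hence $d\ge2d_0\kappa$ for all large $T$, with an absolute $d_0>0$. Take
$\kappa=d_T/(2d_0)$.

For a finite sequence $z$, write $\check z(\omega)=\sum_tz_t\ee^{-i\omega t}$. The formula
for the Fej\'er kernel gives
\begin{equation}\label{eq:fejer}
|\check\chi(\omega)|\lesssim\kappa T(1+T|\omega|)^{-2},
\end{equation}
where $|\cdot|$ denotes distance from zero on the circle. Parseval's identity and the
Cauchy--Schwarz inequality give
$(b'z)^2\le(b'\Sigma_eb)\,(2\pi)^{-2}\int|\check z|^2/f$ for all $b,z\in\mathbb R^T$.
Therefore
\begin{equation}\label{eq:inv}
z'\Sigma_e^{-1}z\le(2\pi)^{-2}\int|\check z(\omega)|^2/f(\omega)\,d\omega .
\end{equation}

\emph{Reduction.} Let $\zeta\sim\mathcal N(0,1)$ be independent of $e$. Fix $\varepsilon>0$
with $\PP(|\zeta|\ge\varepsilon)>\alpha$, and set $\tau=\delta_T/\varepsilon\to0$. Let $P$
be the joint law of $(\zeta,y)$ when $y_t=\mu_0+\tau\zeta+V_t$. We construct a joint law
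$Q$, with the same marginal for $\zeta$, such that $y-\mu_0$ is a centered Gaussian member
of $\mathcal P_T(4)$ and the Kullback--Leibler divergence $\mathrm{KL}(Q\|P)$ is bounded.

This suffices. Let $\mathcal A$ be the event that the test accepts and
$\varepsilon\le|\zeta|\le1/\tau$; if the test is randomized, append the randomization to
both laws. If power tends to one uniformly, then $P(\mathcal A)\to0$. The inequality
$Q(\mathcal A)\log(1/P(\mathcal A))\le\mathrm{KL}(Q\|P)+\log2$ then gives
$Q(\mathcal A)\to0$. The null rejection probability is thus at least
$\PP(|\zeta|\ge\varepsilon)-o(1)>\alpha$, a contradiction.

\emph{Case 1: $\delta_Td_T/s_T$ is bounded.} Under $Q$, let $y_t-\mu_0=a_t(\tau\zeta+e_t)$.
This adds an atom at zero to $F_T$. Under $P$, we have
$(y_t-\mu_0)/a_t=\tau\zeta-\tau\zeta\chi_t+e_t$. Hence
$\mathrm{KL}(Q\|P)=\tau^2\chi'\Sigma_e^{-1}\chi/2$. By \eqref{eq:F},
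$1/f(\omega)\le L(1+T^2\omega^2)/f(1/T)$. So \eqref{eq:fejer} and \eqref{eq:inv} give
$\mathrm{KL}(Q\|P)\lesssim\tau^2\kappa^2/s_T^2$, which is bounded. This case includes
$d_T=0$.

\emph{Case 2: $T^{2/5}d_T$ is bounded and $d_T>0$.} Let $p(\omega)=(1-\omega^2/(2\kappa))_+$
and
\[
A_t^*(\omega)=a_t(1-\chi_tp(\omega))=1+(a_t-1)(1-p(\omega)).
\]
Since $0\le a_t-1\le2\kappa$, we have $0\le A_t^*(\omega)-1\le\min(1,\omega^2)$. Thus $A^*$
satisfies Assumption \ref{as:filter} with $M=4$, and $A_t^*(0)=1$. Let
$V_t^*=\int\ee^{i\omega t}A_t^*\,d\xi$, and under $Q$ let $y_t-\mu_0=\tau\zeta+V_t^*$.
Because $A_t^*(0)=1$, this again adds an atom at zero to $F_T$. Moreover,
$\mathrm{KL}(Q\|P)$ is the divergence of $\mathcal N(0,\Sigma^*)$ from
$\mathcal N(0,\Sigma_e)$, where $\Sigma^*$ is the covariance matrix of $(V_t^*/a_t)$.

Define $\Pi:L^2[-\pi,\pi]\to\mathbb C^T$ by
$(\Pi\phi)_t=\int\ee^{i\omega t}\phi f^{1/2}d\omega$. Let $\mathcal K$ be the integral
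operator with kernel
\[
\mathcal K(\omega,\omega')=(2\pi)^{-1}\check\chi(\omega-\omega')\,p(\omega')
\bigl(f(\omega')/f(\omega)\bigr)^{1/2}.
\]
Then $(\Pi\mathcal K\phi)_t=\chi_t\int\ee^{i\omega t}p\,\phi f^{1/2}d\omega$. With $\dagger$
denoting the adjoint, it follows that
\[
\Sigma_e=\Pi\Pi^\dagger,\qquad\Sigma^*=\Pi(I-\mathcal K)(I-\mathcal K)^\dagger\Pi^\dagger .
\]
Let $\omega''=\max(|\omega'|,1/T)$. Since $|\omega|\le\omega''(1+T|\omega-\omega'|)$,
condition \eqref{eq:F} gives $f(\omega'')/f(\omega)\le L(1+T|\omega-\omega'|)^2$. By
\eqref{eq:fejer},
\[
|\mathcal K(\omega,\omega')|\lesssim\frac{\kappa T}{1+T|\omega-\omega'|}\,p(\omega')
\Bigl(\frac{f(\omega')}{f(\omega'')}\Bigr)^{1/2}.
\]
On $|\omega'|\ge1/T$ the last factor equals one. That part of $\mathcal K$ has squared
Hilbert--Schmidt norm $\lesssim\kappa^{5/2}T$, and operator norm $\lesssim\kappa\log T$ by
Young's inequality. The part on $|\omega'|<1/T$ has Hilbert--Schmidt norm $\lesssim\kappa$,
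by the second condition in \eqref{eq:F}. As $\kappa=O(T^{-2/5})$, we conclude that
$\|\mathcal K\|_{\HS}=O(1)$ and $\|\mathcal K\|_{\op}\to0$.

The operator $\Sigma_e^{-1/2}\Pi$ has norm one. So the eigenvalues $\lambda_j$ of
$\Sigma_e^{-1/2}\Sigma^*\Sigma_e^{-1/2}$ satisfy $\max_j|\lambda_j-1|\to0$ and
$\sum_j(\lambda_j-1)^2=O(1)$. Hence
$\mathrm{KL}(Q\|P)=\frac12\sum_j(\lambda_j-1-\log\lambda_j)=O(1)$. \hfill$\square$

\subsection{Proofs of the Results of Section \ref{sec:eff}}

\subsubsection{Proof of Theorem \ref{th:eff}-(i)}

Write $X\prec Y$ if $\PP(X>T^\varepsilon Y)\to0$ for every $\varepsilon>0$, uniformly over
the specifications considered. Since $M_T=T^{o(1)}$, $X\lp Y$ implies $X\prec Y$. Let
$\mathcal E$ be the event in condition (a), and define the nonrandom quantities
\[
\sigma_b^2=\frac1N\sum_{j\in\text{block }b}a_{t_j}^2,\qquad
x_b^\circ=\frac\sigma{\sigma_b},\qquad
q_b=x_b^\circ-\frac1B\sum_{b'}x_{b'}^\circ .
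\]

\emph{Step 1: the estimated weights.} Apply Lemma \ref{le:profile}-(i) to the indicator of
each block and sum over blocks. Since $n/N\lesssim B$,
\[
|\wh v-v\sigma^2|+\max_b\Bigl|\frac1N\sum_{j\in\text{block }b}W_j^2-v\sigma_b^2\Bigr|
\prec B^2\Lambda\prec B^2\wh\Lambda .
\]
On $\mathcal E$, $B^2\wh\Lambda/\wh v\le B^2T^{-1/3}\lesssim1/B$. As $\sigma$ and $\sigma_b$
lie in $[1/M_T,M_T]$, we obtain
\begin{equation}\label{eq:xhat}
\mathbf 1_{\mathcal E}\max_b|\wh x_b-x_b^\circ|\prec1/B .
\end{equation}

\emph{Step 2: approximate stationarity.} For $b\in\mathbb Z$, let
$\Xi_b=T^{-1}\sum_{t\in\text{block }b}e_t$. For $1\le b\le B$, let $\phi_{b,l}$ be the
transfer function of $Y_{b,l}$, and let $\tau_b'$ be the sum of $w_t$ over
$(b-1)\ell<t<b\ell$. Write $\ee^{i\omega t}=A_t\ee^{i\omega t}/A_t$ and sum by parts. The
transfer function of $\Xi_b$ becomes
\[
\frac{\phi_{b,\ell}}{A_{b\ell}}+\sum_{l<\ell}\phi_{b,l}
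\Bigl(\frac1{A_{(b-1)\ell+l}}-\frac1{A_{(b-1)\ell+l+1}}\Bigr).
\]
We have $|1/A_{b\ell}(\omega)-1/\sigma_b|\lesssim|\omega|+\tau_b'$, and
$|\omega||\phi_{b,\ell}|\lesssim1/T$ by \eqref{eq:abel}. With
$\varpi=\max_{b,l}\|Y_{b,l}\|$, it follows that
$\|Y_b/\sigma_b-\Xi_b\|\lesssim\tau_b'\varpi+\gamma^{1/2}/T$. Summing over $b$,
\begin{equation}\label{eq:transfer}
\sum_{b\le B}|Y_b/\sigma_b-\Xi_b|\lp\varpi+B\gamma^{1/2}/T .
\end{equation}
By Assumption \ref{as:dist}-(i) and Lemma \ref{le:small}, the right-hand side is
$\lp\Omega$. Define
\[
D_k=\sigma\sum_{S<b\le B-S}q_b\,\Xi_{b+k},\qquad k\in\mathbb Z .
\]
This sequence is strictly stationary. Since $\sum_b|Y_b|\le B\Omega$, the bounds
\eqref{eq:xhat} and \eqref{eq:transfer} give
$\mathbf 1_{\mathcal E}\max_{|k|<S}|\wh D_k-D_k|\prec\Omega$. So the left-hand side is at
most $B^{1/4}\Omega/2$ with probability tending to one.

\emph{Step 3: counting.} Let $\mathcal R_k$ be the event that every set of $S$ consecutive
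integers containing $k$ has at most $\alpha S$ elements $k'$ with $D_{k'}\ge D_k$. On
$\mathcal E$, and when the last bound of Step 2 holds, $D_k\ge D_0$ implies
$\wh D_k\ge\wh D_0-B^{1/4}\Omega$. Rejection then implies $\mathcal R_0$.

At most $\alpha S$ of the events $\mathcal R_1,\dots,\mathcal R_S$ can occur together. To
see this, take the one that occurs with the smallest $D_k$ and apply its definition to
$\{1,\dots,S\}$. By stationarity,
$\PP(\mathcal R_0)=S^{-1}\sum_{k=1}^S\PP(\mathcal R_k)\le\alpha$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{th:eff}-(ii,iii)}

We use the following fact. Let $z$ and $z^*$ be bounded real sequences, equal to zero
outside $\{1,\dots,T\}$, whose squared increments sum to $o(T)$. If $g$ is continuous on the
circle, then
\begin{equation}\label{eq:conc}
\frac1T\int\check z\,\overline{\check z^*}\,g\,d\omega
=\frac{2\pi g(0)}T\sum_tz_tz_t^*+o(1).
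\end{equation}
This follows from Parseval's identity, the Cauchy--Schwarz inequality and the bound
$|g(\omega)-g(0)|\le\varepsilon+C_\varepsilon|1-\ee^{i\omega}|^2$. The error is uniform over
families of sequences with common bounds.

\emph{Part (ii).} Implied constants may now depend on $L$, $f$ and $\nu$. The derivation of
\eqref{eq:p1} applies and gives $v\asymp1/m$ and $\Lambda\lesssim T^{-2/5}v$. Also,
$\wh\Lambda(\mu_0)\le2\wh\Lambda(\mu)+2\nu^2/(nT)$. By Lemma \ref{le:profile} and the
argument of Step 1, $\PP(\mathcal E)\to1$ and \eqref{eq:xhat} holds.

Each $Y_{b,l}$ is Gaussian with mean and standard deviation $O((BT)^{-1/2})$. Hence
$\Omega\prec(BT)^{-1/2}$ and $B^{1/4}\Omega=o_{\PP}(T^{-1/2})$. The mean of $Y_b$ is
$\nu\ell T^{-3/2}$, and \eqref{eq:transfer} applies to its centered part with
$\varpi=O((BT)^{-1/2})$. Let $u_b^\circ=q_b/\sigma$. Uniformly in $|k|<S$, we obtain
$\sqrt T\,\wh D_k/\sigma^2=X_k+o_{\PP}(1)$, where
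\[
X_k=\sum_{S<b\le B-S}u_b^\circ\Bigl(\sqrt T\,\Xi_{b+k}+\frac{\nu\ell}{T\sigma_{b+k}}\Bigr)
\]
is a Gaussian sequence.

Let $r(k)=T^{-1}\sum_tu_tu_{t+k}$, with $u_t=0$ outside the sample. The sequence $x_t$ is
bounded and has total variation $O(M_T)=o(B)$. So $u_t$ and the value $u_b^\circ$ for its
block differ by $o(1)$ on average over $t$. The trimmed blocks and the unused dates form a
vanishing fraction of the sample, and $\sum_tu_t=0$. These facts and \eqref{eq:conc} give,
uniformly in $|k|,|k'|<S$,
\[
\E X_k=\nu\,r(k\ell)+o(1),\qquad\mathrm{Cov}(X_k,X_{k'})=J_e\,r((k-k')\ell)+o(1).
\]
In particular, $X_0$ converges in law to $\mathcal N(\nu\mathcal V,J_e\mathcal V)$. By
Parseval's identity, $\sum_kr(k)^2\le T\psi_T^2r(0)$. Moreover, $|r(k+1)-r(k)|=O(M_T/T)$.
Therefore
\begin{equation}\label{eq:flat}
\frac1S\sum_{|k|<2S}r(k\ell)^2=O\Bigl(\frac{B\psi_T^2}S+\frac{M_T}B\Bigr)\to0 .
\end{equation}

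Fix $z\in\mathbb R$ and $\varepsilon>0$, and consider an interval of
$\lfloor\varepsilon S\rfloor$ indices in $(-S,S)$. The fraction of its indices with
$X_k\ge z$ converges in probability to $1-\Phi(z/\sqrt{J_e\mathcal V})$. Indeed, its mean
converges by \eqref{eq:flat}. Its variance tends to zero by \eqref{eq:flat} and Gebelein's
inequality, which bounds the correlation between functions of two jointly Gaussian variables
by the absolute correlation of the variables. Every window of $S$ indices is, up to
$2\varepsilon S$ indices, a union of intervals from one partition into boundedly many such
intervals. As $\varepsilon$ is arbitrary, the convergence is uniform over the windows in
condition (b).

Let $z^*=\Phi^{-1}(1-\alpha)\sqrt{J_e\mathcal V}$. For each $\varepsilon>0$, outside an event
of vanishing probability, the test rejects if $X_0>z^*+\varepsilon$ and accepts if
$X_0<z^*-\varepsilon$. Its power therefore converges to \eqref{eq:env}.

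\emph{Part (iii).} Under the alternative, $(y_t-\mu_0)/a_t=\nu x_t/\sqrt T+e_t$. Consider
the null specification $(y_t-\mu_0)/a_t=\nu\bar x/\sqrt T+e_t$. Its driving process is
Gaussian and strictly stationary, and it belongs to $\mathcal P_T(M_T)$. The two laws differ
by the mean vector $\nu u/\sqrt T$. By the Neyman--Pearson lemma, a test whose rejection
probability under this null is at most $\alpha+o(1)$ has power at most
\[
\Phi\bigl(\nu\,(u'\Sigma_e^{-1}u/T)^{1/2}-\Phi^{-1}(1-\alpha)\bigr)+o(1).
\]
By \eqref{eq:inv}, and \eqref{eq:conc} with $g=1/f$, we have
$u'\Sigma_e^{-1}u/T\le\mathcal V/J_e+o(1)$. \hfill$\square$

\end{document}
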